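\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem}
\newcommand{\Z}{\mathbb{Z}}

\title{Which Branching Candidates Can Be Discarded?\\ Undecidability in the Abstract Model for Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the abstract model for branching of Le Bodic and Nemhauser, a variable is a pair of fixed dual bound gains, and one seeks a smallest tree that closes a given gap.
When variables can be reused, a dominated variable can be discarded without enlarging the smallest tree for any gap, and so can some undominated ones.
We ask for an exact criterion, and we prove that none exists: it is undecidable whether a given variable can be discarded.
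The reason is that the tree-size recurrence, which has no state other than the gap, can simulate any Turing machine.
We also obtain one fixed list of variables for which choosing an optimal variable at a given gap is EXPTIME-complete.
For this list no optimal branching rule is eventually periodic, so Le Bodic and Nemhauser's conjecture on large gaps cannot be repaired by allowing periodic rules.
In contrast, if the variable of smallest ratio is unique and has coprime gains, then the conjecture holds and the variables that can be discarded are computable.
\end{abstract}

\section{Introduction}
A Branch \& Bound (B\&B) solver for mixed integer programs must choose, at every node, one of many candidate variables to branch on.
It usually compares them through their gains, that is, the improvements of the dual bound in the two children.
Le Bodic and Nemhauser \cite{LN} isolate this decision in a model where the gains are known and fixed.
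In their \textsc{Multiple Variable Branching} (MVB) problem, each variable may be used any number of times.
The minimum tree-size then obeys a one-line recurrence, and it grows at the rate of the variable with the smallest \emph{ratio}.
They conjectured that this variable is an optimal choice for all large gaps.
Anderson, Le Bodic and Morgan \cite{ALM} gave a counterexample, in which the optimal choice and a closed formula for the tree-size depend on the gap modulo $6$.
Later work has extended the single-variable model to cutting planes \cite{KLS,Jiang,HK}.

Both branching algorithms of \cite{LN} remove dominated candidates before scoring the others.
This paper is motivated by a question which, to our knowledge, has not been asked: exactly which candidates can be removed, once and for all, at no cost?
Our main contribution is a proof that this question is undecidable.
We show that the optimal decisions of an MVB instance can reproduce the run of an arbitrary machine.
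The periodic behavior found in \cite{ALM} is therefore far from the general picture: for one fixed instance, no polynomial-time rule is optimal, and this holds without any complexity assumption.

The closest results we know concern Markov decision processes.
Balaji et al.\ \cite{Balaji} prove that finite-horizon optimization is EXPTIME-complete by iterating circuits with $\max$ and $+$ gates, and we use circuits of the same kind.
There, each gate has its own state and its own actions.
MVB has no states: every variable is available at every gap, and the initial condition is constant.
Our work consists in building states and initial values out of the gains alone.
Solvency games \cite{BKSV} also have no state besides a counter, and Guilmant et al.\ \cite{GLMOW} recently showed that their optimal strategies can be aperiodic.
Those games allow moves in both directions and arbitrary probabilities, neither of which MVB has.

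Section \ref{sec:model} recalls the model.
Section \ref{sec:red} defines the problem, solves a special case, and states the main theorem with its consequences.
Section \ref{sec:sim} gives the construction, and Section \ref{sec:concl} concludes.
Three lemmas are proven in the appendix.

\section{Abstract Branch \& Bound model}\label{sec:model}
A \emph{variable} is a pair $v=(l,r)$ of integers with $1\le l\le r$, and an \emph{instance} is a finite list $V$ of variables.
Branching on $v$ at a node where a gap $G$ remains creates two children, with remaining gaps $G-l$ and $G-r$.
A tree closes its gap if no leaf has a positive remaining gap.
Let $t(G)$ be the minimum number of nodes of a tree that closes $G$.
We count leaves instead, and set $N(G)=(t(G)+1)/2$.
Then
\begin{equation}\label{eq:N}
N(G)=\begin{cases}1&\text{if }G\le 0,\\ \min_{v\in V}N_v(G)&\text{otherwise,}\end{cases}
\qquad N_v(G)=N(G-l)+N(G-r).
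\end{equation}
The function $N$ is nondecreasing.
The \emph{ratio} of $(l,r)$ is the number $\varphi>1$ such that $\varphi^{-l}+\varphi^{-r}=1$.

\begin{definition}
A variable $v$ is \emph{branched on} at a gap $G>0$ if $N_v(G)=N(G)$.
It is \emph{needed} at $G$ if it is the only variable branched on at $G$.
\end{definition}

\begin{definition}
In an instance with at least two variables, a variable is \emph{redundant} if deleting it leaves $t(G)$ unchanged for every $G$.
\end{definition}

By induction on $G$ in \eqref{eq:N}, deleting $v$ first changes $N$ at the smallest gap where $v$ is needed.
Hence $v$ is redundant if and only if it is never needed.

\section{The \textsc{Redundant Variable} problem}\label{sec:red}
\begin{problem}[\textsc{Redundant Variable}]\ \\
\textbf{Input:} a list $V$ of at least two variables, and $v\in V$.\\
\textbf{Question:} Is $v$ redundant?
\end{problem}

\subsection{Motivating examples}
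A variable $(l,r)$ is redundant if another variable $(l',r')$ has $l'\ge l$ and $r'\ge r$.
This condition is not necessary.
Neither of $(2,3)$ and $(1,5)$ dominates the other.
However, the function $N$ of $(2,3)$ alone satisfies $N(1)=N(2)=2$ and, for $G\ge3$,
\[
N(G-1)+N(G-5)=N(G-3)+N(G-4)+N(G-5)=N(G),
\]
so $(1,5)$ is redundant next to $(2,3)$.

Ratios do not settle the question either.
Variable $(10,10)$ has a larger ratio than $(2,49)$, but next to it, it is needed at $G=3$.
Variable $(2,4)$ has a larger ratio than $(3,3)$, but next to it, it is needed at infinitely many gaps \cite{ALM}.

\subsection{A decidable case}
In the last example, the gains of the best variable have a common factor.
If they do not, a standard argument from renewal theory applies.
\begin{theorem}\label{th:coprime}
Suppose that $(l_1,r_1)$ has a strictly smaller ratio than all other variables, and that $\gcd(l_1,r_1)=1$.
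Then one can compute a gap $H$ such that $(l_1,r_1)$ is needed at every $G>H$.
In particular, \textsc{Redundant Variable} is decidable on such instances.
\end{theorem}
\begin{proof}
Let $\varphi$ be the ratio of $(l_1,r_1)$, let $R$ be the largest gain, and let $\kappa=\min_{i\ne1}(\varphi^{-l_i}+\varphi^{-r_i})>1$.
For $G>0$, the function $g(G)=\varphi^{-G}N(G)$ satisfies
\[
g(G)=\min_i\left(\varphi^{-l_i}g(G-l_i)+\varphi^{-r_i}g(G-r_i)\right).
\]
Let $\mu(G)$ and $M(G)$ be the minimum and maximum of $g$ on $\{G-R+1,\dots,G\}$.
For $G\ge0$ we have $\mu(G)\le g(G+1)\le M(G)$.
Thus $\mu$ is nondecreasing, and $M$ decreases to $M_\infty=\limsup g>0$.

Choose $G_j\to\infty$ with $g(G_j)\to M_\infty$.
Since $g(G)$ is at most a fixed strict convex combination of $g(G-l_1)$ and $g(G-r_1)$, both $g(G_j-l_1)$ and $g(G_j-r_1)$ tend to $M_\infty$.
By iteration, so does $g(G_j-d)$ for every nonnegative integer combination $d$ of $l_1$ and $r_1$.
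These combinations include $R$ consecutive integers, hence $\mu(G)\to M_\infty$.

We can therefore find $H\ge 0$ with $M(H)<\kappa\mu(H)$ by exact computation with algebraic numbers.
This inequality persists at larger gaps, and it makes $i=1$ the only minimizer at every $G>H$.
Redundancy is then decided by inspecting the gaps up to $H+1$.
\end{proof}

\subsection{The general case}
By a \emph{machine} we mean a deterministic finite control with finitely many binary stacks, each initially filled with zeros.
Each state carries one instruction, which either pushes a bit and moves to a given state, or pops a bit and moves to a state that depends on this bit.
Machines never stop, and they simulate Turing machines with polynomial overhead.
Some states are \emph{marked}.
We say that $n\ge0$ is marked if the state after $n$ steps is marked.

\begin{theorem}\label{th:main}
Given a machine, one can compute an instance $V$, variables $v_1,v_2,v^*\in V$, and positive integers $G_1,G_2,\Delta$ with the following properties.
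\begin{enumerate}
\item At the gap $G_1+n\Delta$, variable $v_1$ is needed if $n$ is marked, and $v_2$ is needed otherwise.
\item The set of all gaps at which $v^*$ is needed is $\{G_2+n\Delta: n\text{ is marked}\}$.
\item The variable of smallest ratio is unique, and its two gains are equal.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:sim}.
\end{proof}

\begin{corollary}\label{cor:undec}
\textsc{Redundant Variable} is undecidable, even if the variable of smallest ratio is unique.
No computable function of the instance bounds the first gap at which a non-redundant variable is needed.
\end{corollary}
\begin{proof}
Take a machine that simulates a given Turing machine and enters a marked state only once it halts.
Then $v^*$ is redundant if and only if the Turing machine never halts.
A computable bound would decide redundancy through \eqref{eq:N}.
\end{proof}

\begin{corollary}\label{cor:exp}
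There is a fixed instance with a variable $v_1$ for which deciding whether $v_1$ is branched on at $G$, given in binary, is EXPTIME-complete.
For this instance, no algorithm finds a variable that is branched on at $G$ in time polynomial in $\log G$.
In particular, no eventually periodic rule is optimal.
\end{corollary}
\begin{proof}
Recurrence \eqref{eq:N} gives membership in EXPTIME.
By padding, there is an EXPTIME-complete set $S$ of positive integers such that $w\in S$ can be decided in time polynomial in the value $w$.
Consider a machine that alternates the steps of a clock and of a worker, on separate stacks.
In round $w=1,2,\dots$, the clock runs a fixed number of nested loops of length $w$, so that the round ends after exactly $T(w)$ steps of the machine, for some polynomial $T$.
The loops are made long enough for the worker to decide whether $w\in S$ during the round, and to store the answer in the finite control.
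Mark the states in which the stored answer is yes.
By part 1 of Theorem \ref{th:main}, the only variable branched on at $G_1+T(w)\Delta$ is $v_1$ if $w\in S$, and $v_2$ otherwise.
Finally, $\mathrm{P}\ne\mathrm{EXPTIME}$ by the time hierarchy theorem.
\end{proof}

\section{Simulating a machine with pairs of gains}\label{sec:sim}
We write $y^+=\max(y,0)$.
In this section, all gains and gaps are integer multiples of a number $\xi$ such that $1/\xi$ is an integer.
Dividing them by $\xi$ gives an integer instance with the same trees.

The instance is designed so that $N$ stays close to
\[
F(y)=2^{\lfloor y\rfloor}\left(1+y-\lfloor y\rfloor\right),
\]
the piecewise linear interpolation of $2^y$.
This function is convex and increasing, and $F(y+1)=2F(y)$.
For $0<c<1$, a tree for the gap $k+c$ then has about $2^k(1+c)$ leaves.
We use $c$ as the address of a memory cell and the integer $k$ as time.
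The content of the cell is the small amount by which the number of leaves exceeds $2^k(1+c)$.

Two identities provide the operations.
If $c=2^{-i}(1+c')$, then
\[
F(k+c)=2^k+F(k-i+c'),
\]
so a variable whose left subtree is perfect can copy cell $c'$ to cell $c$.
If $c=(a+b)/2$ with $a,b\in(0,1)$, then
\[
F(k+c)=F(k-1+a)+F(k-1+b),
\]
so a variable can add two cells.
The main difficulty is to ensure that no variable is useful at an address for which it was not designed.

\subsection{Min-sum systems}
\begin{definition}
A \emph{min-sum system} has registers $0,\dots,2m$, where $m\ge3$.
Each register $s$ has an initial value $X_s(0)\in\{0,1\}$ and a nonempty set $R_s\subseteq\{1,\dots,m\}$, with $R_0=\{1,2\}$.
The system evolves by
\[
Y_j(n)=X_j(n)+X_{m+j}(n),\qquad X_s(n+1)=\min_{j\in R_s}Y_j(n).
\]
\end{definition}
Note that $0\le X_s(n)\le2^n$, and that register $0$ is never read.

\begin{lemma}\label{lem:machine}
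Given a machine, one can compute a min-sum system and an integer $\nu\ge1$ such that $Y_1(\nu n)<Y_2(\nu n)$ if $n$ is marked, $Y_1(\nu n)>Y_2(\nu n)$ if it is not, and $Y_1=Y_2$ at all times that are not multiples of $\nu$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:machine}.
\end{proof}
We fix such a system from now on.

\subsection{Addresses}
Let $Q=8(m+1)$.
A \emph{word} is a finite or infinite sequence of integers in $[4,Q]$.
The \emph{value} of $w=(i_1,i_2,\dots)$ is
\[
[w]=2^{-i_1}+2^{-i_1-i_2}+\dots\in[0,1/15].
\]
Distinct words have distinct values, and $[i\,w]=2^{-i}(1+[w])$.
We call $[w]$ the \emph{successor} of $[i\,w]$.

Set $T_0=\{1,\dots,m\}$, and $T_j=\{j\}$, $T_{m+j}=T_0\setminus\{j\}$ for $1\le j\le m$.
These sets are nonempty and distinct.
Let $\omega_s=\sum_{j\in T_s}2^{-8j}$, so that $\omega_j+\omega_{m+j}=\omega_0$.
Let $\pi=(9,8,\dots,8,7)$, with $m-1$ letters $8$.
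Its letters sum to $Q$, and $\theta=[Q\,\pi^\infty]$ satisfies
\begin{equation}\label{eq:theta}
\theta=2^{-Q}(1+\omega_0/2+\theta).
\end{equation}
For each register $s$ and each $j\in R_s$, define
\[
c_s=\omega_s+\theta,\qquad a_{s,j}=2\omega_s+2^{-Q}(1+c_j),\qquad b_j=2^{-Q}(1+c_{m+j}).
\]
By \eqref{eq:theta}, we have $c_s=(a_{s,j}+b_j)/2$.

The word of $c_s$ is $\alpha_s\pi^\infty$, where $\alpha_s$ has at least two letters, all multiples of $8$, with sum $Q$.
Obtain $\alpha'_s$ from $\alpha_s$ by lowering its first letter by one and raising its last letter by one.
Then $a_{s,j}=[\alpha'_s\alpha_j\pi^\infty]$ and $b_j=[Q\,\alpha_{m+j}\pi^\infty]$.

For $q\in\{4,5\}$, let $c_s^{(q)}=[\alpha_s\pi^{15}q]$.
This is the least multiple of $2^{-16Q-q}$ above $c_s$.
Since $[\pi^\infty]<2^{-8}$,
\begin{equation}\label{eq:eta}
\tfrac78\,2^{-16Q-q}<c_s^{(q)}-c_s<2^{-16Q-q}.
\end{equation}

\begin{definition}
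There are three kinds of \emph{addresses}.
\begin{itemize}
\item The \emph{register addresses} are the numbers $c_s$.
\item The \emph{relays} are the numbers $[w\,\alpha_j\pi^\infty]$, where $j\in R_s$ and $w$ is a nonempty suffix of $\alpha'_s$, the numbers $b_j$, and $f=2^{-10}(1+c_0)$.
\item The \emph{passive addresses} are the values of the nonempty proper suffixes of the words $\alpha_s\pi^{15}q$.
\end{itemize}
Register addresses and relays are \emph{active}.
The relays $a_{s,j}$ and $b_j$ are \emph{deep}.
\end{definition}

\begin{lemma}\label{lem:addr}
\begin{enumerate}
\item No address is of two kinds, and all addresses lie in $[2^{-Q},1/15]$.
\item Active addresses are multiples of $2^{-2Q}/(2^Q-1)$, and each is at distance at least $2^{-3Q}$ from every other address.
Passive addresses are multiples of $2^{-17Q}$.
\item If $a,b$ are deep and $a-b=a_{s,j}-b_j$, then $a=a_{s,j}$ and $b=b_j$.
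\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:addr}.
\end{proof}

\subsection{The variables}
We use the scales
\[
\delta=2^{-4Q},\qquad \tau=2^{-8Q},\qquad h=2^{-12Q},\qquad \xi=2^{-18Q}/(2^Q-1).
\]
As $Q\ge32$, each is less than $2^{-100}$ times the previous one.
The \emph{position} of an address $c$ is $P_c=c+d_c$, where $d_c=4h$ if $c$ is deep, $d_c=h$ for the other active addresses, and $d_c=0$ if $c$ is passive.
For the value $0$ of the empty word we set $P_0=-\xi$.
These shifts will make an active cell slightly cheaper than $F$ predicts, so that a variable must read the right cells in order to compete there.

We start from the following variables.
\begin{itemize}
\item The \emph{base} is $(1,1)$.
\item For each relay or passive address $c$, with first letter $i$ and successor $c'$, the \emph{link} with target $c$ is $(P_c+\xi,\;P_c-P_{c'}+i)$.
\item For each register $s$, take $q=4$, and also $q=5$ if $X_s(0)=0$.
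Let $c_s^{(q)}$ have first letter $i$ and successor $c'$.
The \emph{$q$-reset} with target $c_s$ is $(P_{c_s}+\xi,\;P_{c_s}-P_{c'}+i)$.
\item For each $s$ and $j\in R_s$, the \emph{adder} $v_{s,j}$ with target $c_s$ is $(P_{c_s}-P_{a_{s,j}}+1,\;P_{c_s}-P_{b_j}+1)$.
\item The \emph{fillers} have no target.
They are the variables $(x-e,\;x-F^{-1}(x))$, where $x\in\xi\Z$ and either $e=8\tau<x<1$, or $e=20h$ and $|x-f|\le\delta$.
\end{itemize}
We then make two changes, which only lower gains and which preserve targets.
First, both gains of $v_{0,1}$ are lowered by $\xi$.
We call the result $v_1$, and set $v_2=v_{0,2}$.
Second, the link $(P_f+\xi,r_f)$ with target $f$ is replaced by
\[
v^*=(P_f,\,r_f),\qquad v'=(P_f,\,r_f-\xi),\qquad v''=(P_f-\xi,\,r_f).
\]
This defines $V$.
All gains are positive multiples of $\xi$.
The fillers, $v'$ and $v''$ take no part in the computation; they prevent $v^*$ from being needed at unintended gaps.

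\subsection{Bounds on the tree-size}
Throughout, $k$ denotes an integer and $z\in\{0,1\}$.
\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item $N(k-\tau)\ge2^k$, and $N(k+P_c)\ge2^k(1+c)$ for every address $c$.
\item Let $G=k+P_c+z\xi$ for an address $c$.
If $v$ is not the base and does not have target $c$, then $N_v(G)\ge F(G)$.
\item Let $v=(l,r)$ be $v^*$ or $v''$, and let $G=k+l+y$ with $|y|\le1/2$ and $y\notin[-\tau,0]$.
Then $N_v(G)\ge F(G)+2^k\tau/4$.
If moreover $|y|>\delta/2$, then $N_v(G)\ge F(G+8\tau)$.
\item Every variable other than the base satisfies $2^{-l}+2^{-r}>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lower}, where we construct a perturbation of $F$ that no variable can improve on.
\end{proof}

The base gives $N(G)\le2N(G-1)$ for all $G$, and $N(G)\le2^{\lceil G\rceil}$ for $G>-1$.
With part 1, this yields
\begin{equation}\label{eq:plateau}
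N(G)=2^k\qquad\text{for }k\ge0\text{ and }k-\tau\le G\le k.
\end{equation}

\begin{lemma}\label{lem:upper}
Let $G=k+p$ with $k\ge0$ and $0<p\le1$.
The base or some filler $v$ satisfies $N_v(G)\le\lceil F(G+8\tau)\rceil$.
If $|p-P_f|\le\delta/2$, then some filler satisfies $N_v(G)\le\lceil F(G)+2^k\tau/4\rceil$.
\end{lemma}
\begin{proof}
The bound $N(G')\le\lceil F(G'+8\tau)\rceil$ is trivial for $G'\le0$, and we assume it by induction for all $G'<G$.
If $p+8\tau\ge1$, the base gives at most $2^{k+1}\le F(G+8\tau)$ leaves.
Otherwise, take the filler with $e=8\tau$ and $x=p+e$.
Its children have gaps $k$ and $k+F^{-1}(x)-8\tau$, so it gives at most $2^k+\lceil2^kx\rceil=\lceil F(G+8\tau)\rceil$ leaves.

For the second claim, take $e=20h$ and $x=p+e$.
The slope of $F$ between $F^{-1}(x)$ and $F^{-1}(x)+8\tau$ is $2^{-10}$.
This filler therefore gives at most $2^k+\lceil2^k(p+20h+\tau/128)\rceil$ leaves, which suffices.
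\end{proof}

\subsection{Exact tree-sizes at the addresses}
For an address $c$ and $G=k+P_c+z\xi$, define the \emph{excess}
\[
E_c(k,z)=N(G)-2^k(1+c)\ge0.
\]
For $k\ge0$, we say that a variable $v$ \emph{offers} $N_v(G)-2^k(1+c)$ at $(c,k,z)$.
The excess is the smallest offer, and any two offers differ by an integer.

\begin{lemma}\label{lem:local}
Let $c$ be active and $k\ge0$.
At $(c,k,z)$, every variable that is not the base and does not have target $c$ offers at least $2^kh$.
If $o$ is the smallest offer of a variable with target $c$, then $\min(o,2^kh)\le E_c(k,z)\le o$.
\end{lemma}
\begin{proof}
We have $2^{\lceil G\rceil}\ge F(G)\ge2^k(1+c+h)$, so the first claim follows from Lemma \ref{lem:lower}(2).
For the second, it suffices to show that whenever $G>0$ and $N(G)<2^{\lceil G\rceil}$, some variable other than the base is branched on at $G$.

Suppose the base is branched on at $G$.
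Then $N(G-1)=N(G)/2<2^{\lceil G-1\rceil}$, which forces $G-1>0$.
By induction, some other variable $v$ is branched on at $G-1$.
Then $N_v(G)\le2N_v(G-1)=N(G)$.
\end{proof}

We now compute the offers.
At its target, a link or reset creates children with gaps $k+(z-1)\xi$ and $k-i+P_{c'}+z\xi$.
By \eqref{eq:plateau}, the first child has $2^k$ leaves.
A link therefore offers $E_{c'}(k-i,z)$.
If $c$ is $0$ or passive, it follows that
\begin{equation}\label{eq:ceil}
N(k+P_c+z\xi)=\lceil2^k(1+c)\rceil
\end{equation}
for all $k$.
Indeed, both sides are $1$ for $k<0$.
For $k\ge0$, the upper bound follows by induction on the length of the word, and the lower bound is Lemma \ref{lem:lower}(1).

Consequently, the $q$-reset offers $\lceil2^kc_s^{(q)}\rceil-2^kc_s$.
For $k\le16Q+q$ this equals $\lceil2^kc_s\rceil-2^kc_s$, the least possible excess.
Set
\[
k_1=16Q+5,\qquad K=Q+1,\qquad \varepsilon(k)=\lceil2^k\theta\rceil-2^k\theta,\qquad\varepsilon_1=\varepsilon(k_1).
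\]
The $4$-resets show that \eqref{eq:ceil} also holds for $c=c_s$ and all $k<k_1$.
For $k\ge Q$, the number $2^k\omega_s$ is an integer, so all offers at $(c_s,k,z)$ are congruent to $\varepsilon(k)$ modulo $1$.
In particular, $E_{c_s}(k,z)=\varepsilon(k)$ for $Q\le k<k_1$.
From the word of $\theta$ we also read
\begin{equation}\label{eq:carry}
\varepsilon(k_1-K)=\varepsilon(k_1-1)=1-16[\pi^\infty]=(\varepsilon_1+1)/2 .
\end{equation}

\begin{proposition}\label{prop:sim}
Let $k=k_1+nK+j$ with $n\ge0$ and $0\le j<K$.
Then
\[
E_{c_s}(k,z)=\begin{cases}2^n\varepsilon_1+X_s(n)&\text{if }j=0,\\ 2^{n+1}\varepsilon(k_1+j-K)&\text{if }j>0,\end{cases}
\]
except that $E_{c_0}(k,1)=2^n\varepsilon_1+Y_2(n-1)$ when $j=0$ and $n\ge1$.
\end{proposition}
\begin{proof}
We use induction on $k$.
All the claimed values are less than $2^{n+1}$, and $2^{n+1}<2^{k-K}h$.
The excesses of the registers at $k-K$ are thus less than $2^{k-K}h$, and by Lemma \ref{lem:local} the links copy them exactly.
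The letters of $\alpha_s'$ sum to $Q$, so for $i\in R_s$,
\[
E_{a_{s,i}}(k-1,z)=E_{c_i}(k-K,z),\qquad E_{b_i}(k-1,z)=E_{c_{m+i}}(k-K,z).
\]
As $c_s=(a_{s,i}+b_i)/2$, the adder $v_{s,i}$ offers
\begin{equation}\label{eq:adder}
E_{c_i}(k-K,z)+E_{c_{m+i}}(k-K,z),
\end{equation}
which by induction does not depend on $z$.

The weakened adder $v_1$ needs separate mention.
At $z=0$ it reads the values for $z=1$, so it still offers \eqref{eq:adder}.
At $z=1$, its children have gaps $k-1+P_c+2\xi$ for two deep addresses $c$.
There $N\ge F$, by \eqref{eq:NL} in Appendix \ref{app:lower}, so $v_1$ offers at least $2^kh$ and can be ignored.
By Lemma \ref{lem:local}, it remains to compare the adders with the resets.

Let $n=0$.
The adders offer $2\varepsilon(k-K)$, which is less than $2$ and hence at most $\varepsilon(k)+1$.
By \eqref{eq:eta}, every reset offers more than $1$, hence at least $\varepsilon(k)+1$, with one exception: at $k=k_1$ the $5$-reset offers $\varepsilon_1$.
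This settles $j>0$.
For $j=0$ the adders offer $\varepsilon_1+1$ by \eqref{eq:carry}, and the $5$-reset is present exactly when $X_s(0)=0$.

Let $n\ge1$.
By \eqref{eq:eta}, the resets offer more than $\frac78 2^{nK}>2^{n+1}$.
The value \eqref{eq:adder} is $2^n\varepsilon_1+Y_i(n-1)$ if $j=0$, and $2^{n+1}\varepsilon(k_1+j-K)$ otherwise.
Taking the minimum over the adders proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
For $n\ge0$, write $\ell_n=k_1+(n+1)K$.
Proposition \ref{prop:sim} and \eqref{eq:carry} give
\begin{equation}\label{eq:base}
2E_{c_0}(\ell_n-1,0)=2^{n+1}\varepsilon_1+2^{n+1}.
\end{equation}

\emph{Part 1.}
At $(c_0,\ell_n,0)$, variable $v_i$ offers $2^{n+1}\varepsilon_1+Y_i(n)$ for $i=1,2$.
The base offers \eqref{eq:base}, and all other variables offer more than $2^{n+2}$.
If $Y_1(n)\ne Y_2(n)$, the smaller of the two is less than $2^{n+1}$, so the corresponding variable is needed.
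By Lemma \ref{lem:machine}, we may take $G_1=\ell_0+P_{c_0}$ and $\Delta=\nu K$.

\emph{Part 2.}
Write an arbitrary gap $G>0$ as $k+P_f+y$, with $k\ge0$ and $-1/2<y\le1/2$.

Suppose $y\notin[-\tau,0]$.
Since $N_{v^*}(G)$ is an integer, Lemmas \ref{lem:lower}(3) and \ref{lem:upper} show that the base or a filler is at least as good as $v^*$.

Suppose $-\tau\le y<0$.
By \eqref{eq:plateau}, $N(k+y)=N(k+y+\xi)$, so $v''$ is as good as $v^*$.

Suppose $y=0$.
Then $v^*$ offers $E_{c_0}(k-10,0)$ and $v'$ offers $E_{c_0}(k-10,1)$.
By \eqref{eq:ceil} and Proposition \ref{prop:sim}, these are equal unless $k-10=\ell_n$ for some $n$ with $Y_1(n)<Y_2(n)$.
In that case $v^*$ offers $2^{n+1}\varepsilon_1+Y_1(n)$, which is less than the offer of $v'$ and less than \eqref{eq:base}.
Variable $v''$ offers at least $2^kh$ by Lemma \ref{lem:lower}(3), and so do the other variables apart from the base, by Lemma \ref{lem:local}.
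The base offers $2E_f(k-1,0)$.
As $v^*$ dominates $v'$ and $v''$, Lemma \ref{lem:local} gives $E_f(k-1,0)=E_{c_0}(\ell_n-1,0)$, so this offer equals \eqref{eq:base}.
Hence $v^*$ is needed.
By Lemma \ref{lem:machine}, we may take $G_2=\ell_0+10+P_f$.

\emph{Part 3.}
The base has ratio $2$, and every other ratio is larger by Lemma \ref{lem:lower}(4).
Dividing all gains and gaps by $\xi$ preserves the three properties. \qed

\section{Conclusions}\label{sec:concl}
Domination is a safe filter for MVB, and we have shown that no algorithm can extend it to a complete one.
Although the growth rate of the minimum tree-size is easy to compute, the optimal decisions can encode an arbitrary computation.
Theorems \ref{th:coprime} and \ref{th:main} show that, when the best variable is unique, a common factor in its gains is what makes this possible.

These results concern exact minimality.
At the gaps of Theorem \ref{th:main}, the right choice saves at most $2^{\nu n+1}$ leaves over the next best one, in a tree with more than $2^{K\nu n}$ leaves.
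They therefore do not conflict with the good performance of the ratio rule reported in \cite{LN,ALM}.

Our instances have many variables, and the common factor is large.
Is \textsc{Redundant Variable} decidable for two variables?
What is the smallest common factor for which eventually periodic rules can fail to be optimal?

\begin{thebibliography}{9}
\bibitem{ALM} D. Anderson, P. Le Bodic and K. Morgan. Further results on an abstract model for branching and its application to mixed-integer programming. \emph{Mathematical Programming}, 2021. arXiv:1909.01472.
\bibitem{Balaji} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez and M. Shirmohammadi. On the complexity of value iteration. \emph{ICALP}, 2019. arXiv:1807.04920.
\bibitem{BKSV} N. Berger, N. Kapur, L. J. Schulman and V. V. Vazirani. Solvency games. \emph{FSTTCS}, 2008.
\bibitem{GLMOW} Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell. On periodic and aperiodic optimal strategies in solvency games. arXiv:2609.19438, 2026.
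\bibitem{HK} B. Han and A. M. Kazachkov. The strength of root cuts in an extended abstract branch-and-cut model. arXiv:2610.31774, 2026.
\bibitem{Jiang} H. Jiang. Sharp logarithmic thresholds for cut schedules in an abstract branch-and-cut model. arXiv:2607.06343, 2026.
\bibitem{KLS} A. M. Kazachkov, P. Le Bodic and S. Sankaranarayanan. An abstract model for branch and cut. arXiv:2111.09907.
\bibitem{LN} P. Le Bodic and G. Nemhauser. An abstract model for branching and its application to mixed integer programming. \emph{Mathematical Programming}, 2017. arXiv:1511.01818.
\bibitem{SS} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50:132--150, 1995.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:machine}}\label{app:machine}
This proof combines two known ideas: the encoding of stacks by rational numbers \cite{SS}, and the removal of subtraction by an offset, which Balaji et al.\ \cite{Balaji} adapt from Allender et al.

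\emph{Step 1: a piecewise linear map.}
Encode a stack $\beta_1\beta_2\dots$, read from the top, by $\sigma=\sum_i\beta_i4^{-i}\in[0,1/3]$.
Its top bit is $\beta=(8\sigma-1)^+-(8\sigma-2)^+$.
Encode a configuration by the constant $1$, the numbers $\sigma$, an indicator $e_q$ for each state $q$, and indicators of the events ``marked'' and ``not marked''.
One step of the machine is a composition of three maps $U\mapsto(AU)^+$ with rational matrices $A$.
\begin{itemize}
\item The first keeps all coordinates, and appends $(8\sigma-1)^+$ and $(8\sigma-2)^+$ for each stack.
\item The second keeps the constant $1$.
For each state $q$ and each stack, it computes $(\sigma_q+e_q-1)^+=e_q\sigma_q$, where $\sigma_q\in\{\sigma,\sigma/4,(\sigma+1)/4,4\sigma-\beta\}$ is the content that the instruction of $q$ would produce.
It also computes $(e_q-\beta)^+$ and $(e_q+\beta-1)^+$ for the stack used by $q$.
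\item The third obtains each coordinate of the next configuration as a sum of these terms.
\end{itemize}
Arrange the three matrices in one block-cyclic matrix and clear denominators.
This gives an integer matrix $A$ and a sequence $U(n+1)=(AU(n))^+$, where $U(0)\in\{0,1\}^d$ is the initial configuration followed by zeros.
The first block of $U(3n)$ is a positive multiple of the configuration after $n$ steps, and this block is zero at other times.
Let $U_1$ and $U_2$ be its coordinates ``marked'' and ``not marked''.
Add zero coordinates so that $d+1$ is a power of $2$.

\emph{Step 2: removing subtraction.}
Let $C\ge\max_i\sum_j|A_{ij}|$ be a power of $2$, and let $\Lambda(W)=C\sum_{j=0}^dW_j$.
Start from $W_0=1$ and $W_i=1-U_i(0)$, and update simultaneously
\[
W_0\leftarrow\Lambda(W),\qquad W_i\leftarrow\min\Big(\Lambda(W),\ \Lambda(W)-\sum_{j=1}^dA_{ij}(W_0-W_j)\Big).
\]
By induction, $W_0-W_i=U_i(n)$ after $n$ updates.

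Each of these linear forms has nonnegative integer coefficients with sum $C(d+1)=2^g$.
It can thus be evaluated by a complete binary tree of additions of height $g$.
Introduce a coordinate, initially $1$, for every addition that is not the root of its tree.
Every coordinate is now updated by a minimum of sums of two coordinates, and one former update takes $g$ time steps.
At a time $n$ that is not a multiple of $g$, the $W_i$ depend only on the initial values of the new coordinates, so they all equal $2^n$.
With $\nu=3g$, we get $W_1<W_2$ at time $\nu n$ if $n$ is marked, $W_1>W_2$ if it is not, and $W_1=W_2$ at all other times.

\emph{Step 3: registers.}
Make a list of $m\ge3$ sums, consisting of $W_1+W_1$, then $W_2+W_2$, then all the sums used in the updates.
Let registers $j$ and $m+j$ be copies of the two terms of the $j$th sum.
For a copy $s$ of a coordinate, $R_s$ is the set of sums in the update of that coordinate.
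Finally, add register $0$, with $R_0=\{1,2\}$ and $X_0(0)=1$.
Then $Y_1=2W_1$ and $Y_2=2W_2$. \qed

\subsection{Proof of Lemma \ref{lem:addr}}\label{app:addr}
Every address is the value of a nonempty word, so it lies in $[2^{-Q},1/15]$.
Consider the longest prefix of its word that consists of multiples of $8$.
The sum of this prefix is $Q$ for a register address, $2Q$ for $b_j$, and less than $Q$ for every other relay.
Hence no relay is a register address.

By \eqref{eq:theta}, each $c_s$ is a multiple of $2^{-Q}/(2^Q-1)$.
A relay is obtained from a register address by prepending letters with sum at most $Q$.
Active addresses are thus multiples of $2^{-2Q}/(2^Q-1)>2^{-3Q}$.
The letters of a passive address sum to less than $17Q$.

The word of an active address contains consecutive letters, all multiples of $8$ and with sum $Q$, that end within the first $2Q$ binary places.
The word of a passive address contains no such letters.
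The two binary expansions therefore first differ at a place $p\le2Q$, and the values differ by at least $2^{-p}(1-\frac12\cdot\frac{16}{15})>2^{-3Q}$.
This proves parts 1 and 2.

A deep address has the form $2\omega+2^{-Q}(1+\omega_i+\theta)$, where $\omega$ is some $\omega_s$ if $i\le m$, and $\omega=0$ if $i>m$.
A difference of two of them has the form
\[
2(\omega-\omega')+2^{-Q}(\omega_i-\omega_{i'}).
\]
The first term is a multiple of $2^{-Q}$ and the second is less than $2^{-Q-1}$ in absolute value, so the difference determines both terms.
Expansions in base $2^8$ with digits $0,\pm1$ are unique, and all $m$ digits of $\omega_j-\omega_{m+j}$ are nonzero.
Thus $a-b=a_{s,j}-b_j$ forces $T_{i'}=T_{m+j}$.
Hence $b=b_j$, and then $a=a_{s,j}$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}
\emph{The lower bound.}
The \emph{zone} of an address $c$ is $Z_c=[c-d_c/3,\;P_c+\xi]$.
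By Lemma \ref{lem:addr}, the zones are disjoint from each other and from $[-\delta,\delta]$.
For $-1/2<y\le1/2$, let
\[
\lambda(y)=\begin{cases}
\min(y+\tau,0)&\text{if }-\delta\le y\le0,\\
\min(y+\tau,\delta)&\text{if }0<y\le\delta,\\
c-(P_c-y)^+/4&\text{if }y\in Z_c,\\
y&\text{otherwise.}
\end{cases}
\]
Extend $\lambda$ by $\lambda(y+1)=\lambda(y)+1$, and regard the zones as repeated modulo $1$.
The function $\lambda$ is nondecreasing.
On $Z_c$ we have $y-d_c-\xi\le\lambda(y)\le y$, and outside the zones we have $y\le\lambda(y)\le y+\tau$.
In particular, $\lambda(y)\ge y-5h$ everywhere, and $\lambda(y)\le y$ unless $y$ is within $\delta$ of an integer.

If $a$ is an address or $0$, then
\begin{equation}\label{eq:tail}
\lambda(y)\ge a-2(P_a-y)^+\qquad\text{for all }y.
\end{equation}
For $y\ge P_a$ this follows from monotonicity, so let $y<P_a$.
If $a=0$, use $\lambda(y)=0$ for $y\ge-\tau$, and $\lambda(y)\ge y-5h$ for $y<-\tau$.
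If $a\ne0$, the claim is clear on $Z_a$ itself and outside the zones.
In any other zone, belonging to an address $c$, Lemma \ref{lem:addr} gives $P_a-y\ge d_c+\xi$, hence $\lambda(y)\ge y-(P_a-y)\ge a-2(P_a-y)$.

Set $L=F\circ\lambda$ and $L_v(G)=L(G-l)+L(G-r)$.
The base satisfies $L_v=L$.
Call $v$ \emph{idle} at a real number $G$ if $L_v(G)\ge\max(F(G),L(G))$.
We prove the following.

\medskip\noindent
\textbf{Claim.} \emph{Every variable $v$ other than the base satisfies $L_v\ge L$, and is idle outside the zone of its target.
Fillers are idle everywhere.}
\medskip

Lowering a gain cannot decrease $L_v$, so it suffices to treat the variables before the two changes.
All the functions involved double when $G$ increases by $1$, so we may translate $G$ by any integer.

\medskip\noindent\emph{An inequality for $F$.}
Write $x\in(0,1)$ as $2^{-i}(1+a)$ with $i\ge1$ and $0\le a<1$, so that $F^{-1}(x)=a-i$.
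Let
\[
M_x(y)=F(y)+2^{-i}F(a+y)-F(x+y).
\]
This function doubles when $y$ increases by $1$, and it is concave between consecutive points of $\Z\cup(\Z-a)$.
We have $M_x(0)=0$ and
\[
M_x(-a)=\min\left(a(\tfrac12-2^{-i}),\ 2^{-i-1}(1-a)\right)\ge0 .
\]
Hence $M_x\ge0$ everywhere.
If $i\ge4$ and $a\le1/4$, then moreover
\begin{equation}\label{eq:kink}
M_x(y)\ge2^{-i-1}|y|\qquad\text{for }|y|\le1/2 .
\end{equation}
Indeed, $M_x(y)=2^{-i}y$ for $0\le y\le 1/2$.
For $-x\le y\le0$, the bound $F(u)\ge1+u$ gives $M_x(y)\ge(\frac12-2^{-i})|y|$.
For $-1/2\le y\le-x$, the bound $F(u)\ge1+u/2$ gives $M_x(y)\ge2^{-i-1}(1+y)$.

\medskip\noindent\emph{Links and resets.}
Say that $(l,r)$ is \emph{close to} $x=2^{-i}(1+a)$ if $4\le i\le Q$, $0\le a\le1/4$, and $l$ and $r$ are within $20h$ of $x$ and $x+i-a$, respectively.
Every link, every reset, every filler with $e=20h$, and each of $v^*,v''$ is close to some $x$.
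For such a variable, let $G=l+y$ with $|y|\le1/2$.
Then $G\le x+y+20h$ and $\lambda(G-r+i)\ge a+y-45h$.
Since $F$ is $1$-Lipschitz on $(-\infty,1]$,
\[
L_v(G)-F(G)\ge L(y)-F(y)+M_x(y)-23h .
\]

If $|y|>\delta/2$, then \eqref{eq:kink} gives
\begin{equation}\label{eq:far}
L_v(G)\ge F(G)+2^{-Q-2}\delta-28h\ge F(G)+8\tau\ge F(G+8\tau),
\end{equation}
and $v$ is idle.

If $|y|\le\delta/2$ and $y\notin[-\tau,0]$, then $\lambda(y)=y+\tau$, so
\begin{equation}\label{eq:near}
L_v(G)\ge F(G)+\tau/2-23h\ge F(G)+\tau/4 .
\end{equation}
Here $G$ is within $\delta$ of $x\ge2^{-Q}$, so $L(G)\le F(G)$ and $v$ is idle.

Finally, let $y\in[-\tau,0]$, and let $v$ be a link or reset with target $c$.
Then $a=c'$, $x\ge c$, $L(y)=1$ and $G-r+i=P_a-(P_c-G)$.
By \eqref{eq:tail} and $F(u)\ge1+u$, we have $L_v(G)\ge1+2^{-i}(1+a-2(P_c-G)^+)$.
Therefore
\begin{equation}\label{eq:target}
P_c-\tau\le G\le P_c+\xi\qquad\text{and}\qquad L_v(G)\ge1+c-(P_c-G)^+/4 .
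\end{equation}
If $G\in Z_c$, the right-hand side is $L(G)$.
Otherwise $G<c-d_c/3$, and the right-hand side is at least $1+G=F(G)\ge L(G)$.
So \eqref{eq:target} implies the claim at $G$.

\medskip\noindent\emph{Adders.}
Let $v=v_{s,j}$, $c=c_s$ and $g=(a_{s,j}-b_j)/2\ge2^{-Q}$.
Let $|G|\le1/2$ and $u_\pm=G\pm g+3h$.
Then $L_v(G)=(L(u_+)+L(u_-))/2$.
If $|G|\le\delta$, the two linear bounds on $F$ give
\[
L_v(G)\ge1+\frac{G+g-2h}{2}+\frac{G-g-2h}{4}\ge1+\delta,
\]
and $v$ is idle.

Otherwise $L(G)\le F(G)$.
By convexity, $L_v(G)\ge F(\bar u)$, where $\bar u=(\lambda(u_+)+\lambda(u_-))/2$.
If at most one of $u_\pm$ is in the zone of a deep address, then
\[
\bar u\ge G+3h-\frac{(4h+\xi)+(h+\xi)}{2}\ge G,
\]
and $v$ is idle.

Suppose instead that $u_+\in k+Z_a$ and $u_-\in k'+Z_b$, with $a$ and $b$ deep.
Then $a_{s,j}-b_j=u_+-u_-$ is within $10h$ of $a-b+k-k'$.
By Lemma \ref{lem:addr}, these two numbers are equal, $k=k'$, and $(a,b)=(a_{s,j},b_j)$.
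As $|G|\le1/2$, we have $k=0$.
Then $u_+-P_a=u_--P_b=G-P_c$, so $\bar u=c-(P_c-G)^+/4$ and \eqref{eq:target} holds again.

\medskip\noindent\emph{Fillers.}
Let $F'$ be the right derivative of $F$, and let $u=G-x-5h$.
Using $M_x(u)\ge0$, convexity, and $u\ge G+\tau-2$, we get
\[
L_v(G)\ge F(u+e)+F(u+F^{-1}(x))\ge F(G-5h)+eF'(u)\ge F(G-5h)+\tfrac e4F'(G+\tau).
\]
For $e=8\tau$ this is at least $F(G+\tau)$, and $v$ is idle.
For $e=20h$ it is at least $F(G)$, which suffices unless $G$ is within $\delta$ of an integer.
In that case take $|G|\le\delta$.
Then $\delta/2<|G-l|\le1/2$, and \eqref{eq:far} applies.
The claim is proven.

\medskip\noindent\emph{Conclusion.}
For $G\le0$ we have $L(G)\le1=N(G)$.
The claim and induction on $G$ then give
\begin{equation}\label{eq:NL}
N\ge L\ \text{ at every gap, and in particular }\ N\ge F\ \text{ outside the zones.}
\end{equation}
Hence also $N_v\ge L_v$.
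Part 1 follows from the values of $L$, part 2 from idleness, and part 3 from \eqref{eq:far} and \eqref{eq:near}.

For part 4, let $v$ not be the base.
Then $L_v\ge L$ everywhere, and $L_v\ge F>L$ in the interior of the zone of any deep address other than the target of $v$.
The function $2^{-y}L(y)$ has period $1$, so
\[
(2^{-l}+2^{-r})\int_0^12^{-y}L(y)\,dy=\int_0^12^{-y}L_v(y)\,dy>\int_0^12^{-y}L(y)\,dy .
\]
This completes the proof. \qed

\end{document}
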